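# Asynchronous data flow with arbitrary processor speeds: a sharp uniqueness criterion, weak solutions, and the continuum limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Barnard–Huang–Hauck model of data flow on a ring of processors when the processor speed is an arbitrary bounded, non-negative function of position and the inflow does not exceed it. For both continuum fluxes and continuous cumulative data, we find the exact condition on the speed under which the Hamilton–Jacobi equation always has a unique viscosity solution. We then construct a bounded weak solution of the conservation law and characterize it by maximal throughput. This requires a speed that agrees almost everywhere with a lower semicontinuous function, and Lipschitz cumulative data that, for the second-order flux, are also semiconvex in the processor variable. Finally, for Lipschitz cumulative data, we show that the discrete and first-order continuum models agree to the optimal order $1/2$, uniformly over all speeds below a given bound, and we identify every continuum limit at a fixed ratio of stages to processors.

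## 1. Introduction

Large parallel computers have too many components to be simulated one at a time, and those components do not run at a common speed. A coarse model of such a machine should therefore remain valid when the speed jumps between neighboring processors, oscillates, or vanishes.

Barnard, Huang and Hauck [4] proposed a fluid model of the kind used for supply chains [1]. From a system of ordinary differential equations they formally derived a conservation law for the data density $\rho$, with either a first-order flux $\Phi^{(0)}$ or a second-order flux $\Phi^{(1)}$. Their main theorem [4, Theorem 3.1] gives a unique continuous viscosity solution $P$ of the associated Hamilton–Jacobi equation when the speed $\alpha$ and the initial density are Lipschitz. The existence of an integrable density solving the conservation law is left open [4, Remark 3.2]. Hauck, Herty and Visconti [15] constructed special weak solutions in the form of fronts, and listed existence, uniqueness and continuous dependence for general data as unknown. Both papers test the continuum limit only numerically.

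Hamilton–Jacobi equations with discontinuous coefficients have been studied since the work of Ishii [16]. There are theories for measurable Hamiltonians under convexity and coercivity assumptions [6], for piecewise continuous coefficients [2, 7, 11], and for discontinuous source terms [13]. Error bounds of order $1/2$ for monotone schemes are classical [9] and have been extended to junctions [14]. We know of no result that covers the present Hamiltonian, which is neither convex nor coercive, when its coefficient has no structure.

Our goal is a theory that needs no continuity of $\alpha$. The speed is bounded and independent of time and stage, and the inflow does not exceed it. We prove three things.

1. For either flux, the viscosity solution is unique for all continuous data if and only if $(\alpha^*)_*=\alpha_*$ and $\alpha$ is continuous almost everywhere on $\{\alpha_*>0\}$. Here the stars denote semicontinuous envelopes (Theorem 3.8).
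2. Suppose $\alpha$ agrees almost everywhere with a lower semicontinuous function, and the cumulative data are Lipschitz (and semiconvex in $x$ for $\Phi^{(1)}$). Then the conservation law has a bounded weak solution, selected uniquely by maximal throughput (Theorem 3.10). Examples show that some regularity of the inflow and some selection rule are both needed.
3. For Lipschitz cumulative data, the discrete model is within $C\sqrt\delta$ of the $\Phi^{(0)}$ model, where $1/\delta$ is the number of stages. The constant depends on the speeds only through their upper bound (Theorem 4.1). The possible limits form a family with *two* effective speeds (Theorem 4.2).

Several ingredients come from elsewhere. Maximal subsolutions go back to Perron's method [8] and are used for measurable Hamiltonians in [6]; see [10] for a related variational view of traffic flow. The link between a truncated Hamiltonian and an obstacle is familiar from reachability [18]. Mollifying subsolutions of convex equations to obtain rates is due to Krylov [17], and our correctors follow the perturbed test function method [12]. An envelope condition like ours appears, for stopping costs, in [3]. The observation specific to this model is that the throttling constraints are convex wherever work has begun, and that they can be regularized in stage and time alone.

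Section 2 recalls the discrete model and proves uniform bounds. Section 3 treats the continuum model, and Section 4 compares the two. Two auxiliary lemmas are proved in the appendix.

## 2. The discrete model

Fix a self-throttling threshold $r_*>0$, a coupling parameter $\beta\in(0,1]$, a final time $T>0$, and an upper bound $A>0$ for all speeds. Let $\mathbb T=\mathbb R/\mathbb Z$.

### 2.1. Cumulative form

Consider $i^{\max}$ processors on a ring and a job with $k^{\max}$ stages. Set $\varepsilon=1/i^{\max}$, $\delta=1/k^{\max}$ and $\eta=\varepsilon/\delta$. Processor $i$ occupies the cell $I_i=((i-1)\varepsilon,i\varepsilon)$, with midpoint $x_i$, and has speed $\alpha_i\in[0,A]$. Let $\alpha^\varepsilon$ equal $\alpha_i$ on $I_i$ and $\min\{\alpha_i,\alpha_{i+1}\}$ at $i\varepsilon$. We write $j\sim i$ if $j\in\{i-1,i,i+1\}$ modulo $i^{\max}$.

Let $u_{i,k}(t)$ be the scaled amount of data that has completed stage $k$ on processor $i$. This is $R_{i,k+1}$ in [4], and the density is $r_{i,k}=(u_{i,k-1}-u_{i,k})/\delta$. For $1\le k\le k^{\max}$ the model reads
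$$
\dot u_{i,k}=\alpha_i\theta_{i,k}[u],\qquad
\theta_{i,k}[u]=\Big[\min\Big\{1,\ \frac{u_{i,k-1}-u_{i,k}}{r_*\delta},\ \min_{j=i\pm1}\frac{u_{j,k-1}-u_{i,k}}{\beta r_*\delta}\Big\}\Big]_+ ,\tag{2.1}
$$
with $u_{i,k}(0)=P_0(x_i,k\delta)$ and $u_{i,0}(t)=B(x_i,t)$. The right side is Lipschitz, so there is a unique solution. The initial density is $\rho_0=-\partial_zP_0$ and the inflow is $\phi_{\rm bc}=\partial_tB$.

The next definition contains a parameter $\nu\ge0$ from the continuum flux. It is zero whenever the discrete model is involved.

**Definition 2.1.** *Data* are a pair $g=(P_0,B)$ of continuous functions on $\mathbb T\times[0,1]$ and $\mathbb T\times[0,T]$, with $P_0$ non-increasing in $z$ and $B(\cdot,0)=P_0(\cdot,0)$. They are *compatible* with $\alpha:\mathbb T\to[0,A]$ if
$$
0\le B(x,t)-B(x,s)\le\alpha(x)(t-s)\qquad\text{for all $x$ and all } s\le t .
$$
They are *$L$-regular* if, in distributions, $\partial_zP_0\ge-L$ and
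$$
\eta|\partial_xf|\le L,\qquad \nu\,\partial_x^2f\ge-L\qquad\text{for } f=P_0,B.
$$
We then put $K=r_*+2L$. *Regular* means $L$-regular for some $L$. We write $\|g\|=\max\{\|P_0\|_\infty,\|B\|_\infty\}$.

Compatibility and the continuity of $B$ are not listed in [4, Theorem 3.1]. However, the inflow there is computed from the flux, which lies in $[0,\alpha]$, and a continuous solution can attain only continuous boundary values.

### 2.2. Uniform bounds

**Lemma 2.2.** Let $v_{i,k}$ be Lipschitz in $t$, with $v\le u$ for $k=0$ and for $t=0$. Suppose that, for $k\ge1$, we have $\dot v_{i,k}\le\alpha_i\theta_{i,k}[v]$ at almost every time at which $v_{i,k}(t)>u_{i,k}(0)$. Then $v\le u$. The same holds on any initial range of stages and times.

*Proof.* We induct on $k$. The quantity $\theta_{i,k}$ is non-decreasing in the values at stage $k-1$ and non-increasing in the value at $(i,k)$. Since $u_{i,k}\ge u_{i,k}(0)$, it follows that $\dot v_{i,k}\le\dot u_{i,k}$ almost everywhere on $\{v_{i,k}>u_{i,k}\}$. Hence that set is empty. ∎

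**Proposition 2.3.** Let the data be $L$-regular and compatible with $\alpha^\varepsilon$, and let $j\sim i$. Then:

1. if $k\ge1$ and $u_{i,k}(t)>u_{i,k}(0)$, then $u_{i,k}(t)\le u_{j,k-1}(t)$;
2. $0\le r_{i,k}\le K$;
3. $|u_{i,k}-u_{j,k}|\le K\delta$.

*Proof.* The function $m=\min_{j\sim i}u_{j,k-1}$ is non-decreasing, and $\dot u_{i,k}=0$ whenever $u_{i,k}\ge m$. Thus $u_{i,k}(t)\le\max\{u_{i,k}(0),m(t)\}$. This gives item 1 and $r_{i,k}\ge0$.

Next set $v_{i,0}=u_{i,0}$ and $v_{i,k}=u_{i,k-1}-K\delta$ for $k\ge1$. Then $\theta_{i,1}[v]=1$ and $\dot v_{i,1}\le\alpha_i$, while $v$ solves (2.1) for $k\ge2$. Lemma 2.2 gives $r_{i,k}\le K$.

In the situation of item 1 we now have $u_{i,k}\le u_{j,k}+K\delta$. Otherwise $k=0$ or $u_{i,k}(t)=u_{i,k}(0)$, and the regularity of the data gives the same inequality. Exchanging $i$ and $j$ proves item 3. ∎

Item 1 says that once a processor has begun a stage, it never runs ahead of the data supplied by its neighbors. This will serve as the admissibility condition for the conservation law.

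## 3. The continuum model

### 3.1. Fluxes and viscosity solutions

Let $\Omega=\mathbb T\times(0,1)\times(0,T)$, with points $y=(x,z,t)$. A *box* is a subset $\Omega'=\mathbb T\times(0,Z)\times(0,T')$ of $\Omega$. We denote by $\Gamma$ the part of its closure where $z=0$ or $t=0$, and regard $g$ as a function on $\Gamma$.

Fix $\ell\in\{0,1\}$. The fluxes of [4] are $\Phi^{(\ell)}=\alpha(x)G$, where
$$
G(\rho,\sigma,X)=\Big[\min\Big\{1,\ \frac{\rho}{r_*},\ \frac{\rho-\eta|\sigma|+\nu X}{\beta r_*}\Big\}\Big]_+ .
$$
Here $\nu=0$ if $\ell=0$, and $\nu=\eta\varepsilon/2$ is a fixed positive number if $\ell=1$. Writing $G[P]=G(-P_z,P_x,P_{xx})$, the Hamilton–Jacobi problem is
$$
P_t=\alpha(x)\,G[P]\ \text{ in }\Omega,\qquad P=g\ \text{ on }\Gamma. \tag{3.1}
$$
Nothing is prescribed on the outflow side $z=1$.

An upper semicontinuous $V$ is a *subsolution with speed $c$* if $\varphi_t\le c(x)G[\varphi]$ at every interior point where a $C^2$ function $\varphi$ touches $V$ locally from above. Supersolutions are defined symmetrically. Let $f^*$ and $f_*$ be the upper and lower semicontinuous envelopes of $f$. Following Ishii [16], a bounded $P$ is a *viscosity solution* of (3.1) if

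- $P^*$ is a subsolution with speed $\alpha^*$,
- $P_*$ is a supersolution with speed $\alpha_*$, and
- $P^*=P_*=g$ on $\Gamma$.

For continuous $\alpha$ this is the usual notion.

### 3.2. Feasible schedules

We enlarge the model by giving neighbor throttling a speed of its own.

**Definition 3.1.** A *speed pair* $(a,b)$ consists of a lower semicontinuous $a:\mathbb T\to[0,A]$ and a measurable $b$ with $a\le b\le A$, defined almost everywhere on the open set $\{a>0\}$. Its flux is zero where $a=0$, and elsewhere it is
$$
\Phi_{a,b}[P]=\Big[\min\Big\{a,\ \frac{a\rho}{r_*},\ \frac{b\,(\rho-\eta|P_x|+\nu P_{xx})}{\beta r_*}\Big\}\Big]_+,\qquad\rho=-P_z. \tag{3.2}
$$
We write $(a_n,b_n)\to(a,b)$ if the following two conditions hold.

- The functions $a_n$ Gamma-converge to $a$. That is, for every $x$, $\liminf a_n(x_n)\ge a(x)$ whenever $x_n\to x$, and $a_n(x_n)\to a(x)$ for at least one such sequence.
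- $1/b_n\to1/b$ weak-$*$ in $L^\infty(J)$ for every compact $J\subset\{a>0\}$.

The first condition bounds $a_n$ below on $J$ for large $n$, so the second makes sense. Note that $\Phi_{a,a}=aG$.

**Definition 3.2.** Let $V$ be Lipschitz on the closure of a box, with $V\le g$ on $\Gamma$. Its *active set* is $\{V>P_0\}$. We call $V$ *feasible* for $(a,b)$ and $g$ if, on the active set,
$$
V_t\le a(x),\qquad r_*V_t+a(x)V_z\le0\qquad\text{for every $x$ and almost every }(z,t), \tag{3.3}
$$
$$
\mathcal L_bV:=\frac{\beta r_*}{b}V_t+V_z+\eta|V_x|-\nu V_{xx}\le0\qquad\text{in distributions.} \tag{3.4}
$$
The box is $\Omega$ unless we say otherwise.

By (3.3), $V\le P_0+a(x)t$. So the active set lies over $\{a>0\}$, where $1/b$ is locally bounded. If $\ell=1$, condition (3.4) holds exactly when $V$ is locally semiconvex in $x$ and the inequality holds almost everywhere with the pointwise second derivative. Indeed, the singular part of the second derivative of a semiconvex function is non-negative. In all almost-everywhere statements, $V_{xx}$ is the pointwise derivative.

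**Lemma 3.3.**

1. The maximum of two feasible functions is feasible.
2. Let $V_n$ be equi-Lipschitz and feasible for $(a_n,b_n)$ and $g_n$. If $(a_n,b_n)\to(a,b)$, and $g_n\to g$ and $V_n\to V$ uniformly, then $V$ is feasible for $(a,b)$ and $g$.

Consequently, the supremum of a non-empty equi-Lipschitz family of feasible functions is feasible.

*Proof.* Near an active point of the maximum, either one function is strictly larger or both are active. Maxima preserve semiconvexity. Also, the derivatives of two functions agree almost everywhere on the set where the functions agree, both in $\Omega$ and for each fixed $x$. This proves item 1, by a local argument.

For item 2, work near an active point of $V$, where $V_n$ is active for large $n$. Choose $x_n\to x$ with $a_n(x_n)\to a(x)$, and pass to the limit in (3.3) in distributions in $(z,t)$. In (3.4), we have $\partial_t(V_n/b_n)\to\partial_t(V/b)$ in distributions, and the term $|\partial_xV_n|$ is weakly lower semicontinuous.

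Finally, an equi-Lipschitz supremum is a uniform limit of finite maxima. ∎

**Proposition 3.4.** Let $g$ be $L$-regular and compatible with $a$. There is a largest feasible function $P=P[a,b]$. It equals $g$ on $\Gamma$, satisfies (3.3) on all of $\Omega$, and obeys
$$
0\le P_t\le a,\qquad 0\le-P_z\le K,\qquad
\begin{cases}\eta|P_x|\le K,&\ell=0,\\ \nu P_{xx}\ge-K,\quad \nu|P_x|\le K,&\ell=1.\end{cases}\tag{3.5}
$$
Any function that is feasible on a smaller box lies below $P$ there. If $P'$ corresponds to other regular compatible data $g'$, then $\|P-P'\|_\infty\le\|g-g'\|$.

*Proof.* The function $P_0$ is feasible. So is $B-Kz$, because $0\le B_t\le a\le b$ and $K=r_*+2L$. Let $V$ be feasible. By Lemma 3.3 we may increase it so that $V\ge\max\{P_0,B-Kz\}$, and then $V=g$ on $\Gamma$.

For $s,s'\ge0$, consider
$$
V\big(x,(z-s)_+,(t-s')_+\big)-K\min\{z,s\}.
$$
This function lies below $g$ on $\Gamma$ and is inactive for $t\le s'$. For $t>s'$ and $z<s$ it is a time translate of $B-Kz$. For $t>s'$ and $z>s$ it is a translate of $V-Ks$, and its active points come from active points of $V$ because $P_0(x,z)+Ks\ge P_0(x,z-s)$. The constraints are of first order in $z$, so they persist across $z=s$. These functions are therefore feasible, and they are equi-Lipschitz. Hence their supremum
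$$
\hat V(x,z,t)=\max_{z'\le z,\ t'\le t}\{V(x,z',t')-K(z-z')\}
$$
is feasible. It satisfies $\hat V\ge V$, $\hat V_t\ge0$ and $\hat V_z\ge-K$.

Where $\hat V=P_0$, its derivatives agree almost everywhere with those of $P_0$. So (3.3) holds on all of $\Omega$, and $\hat V_t\le a$ and $\hat V_z\le0$. On the active set, (3.4) gives $\eta|\hat V_x|-\nu\hat V_{xx}\le K$. This proves (3.5) for $\hat V$ if $\ell=0$.

If $\ell=1$ and $\kappa>0$, the function $\max\{\hat V-\kappa,P_0\}$ satisfies $\nu\partial_x^2\ge-K$ near every point. Letting $\kappa\to0$ gives $\nu\hat V_{xx}\ge-K$, and periodicity gives $\nu|\hat V_x|\le K$.

The supremum $P$ of all feasible functions is thus the supremum of an equi-Lipschitz family satisfying (3.5). It is feasible and has the stated bounds.

If $V$ is feasible on a smaller box, then
$$
\max\Big\{P_0,\ V-\frac{\kappa}{Z-z}-\frac{\kappa}{T'-t}\Big\},
$$
extended by $P_0$, is feasible on $\Omega$. Letting $\kappa\to0$ gives $V\le P$. Finally, $P'-\|g-g'\|$ is feasible for $g$, and the same holds with the roles reversed. ∎

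**Proposition 3.5.** Let $g$ be regular. In items 1 and 2, let $g$ be compatible with $a$ and let $P=P[a,b]$.

1. $P$ is a supersolution with speed $a$.
2. $P_t=\Phi_{a,b}[P]$ almost everywhere.
3. If $c:\mathbb T\to[0,A]$ is continuous and $V\ge P_0$ is feasible for $(c,c)$ on a box, then $V$ is a subsolution with speed $c$ there. In particular, $P[a,b]$ is a subsolution with speed $c$ if $b\le c$.

*Proof.* Fix $y_0\in\Omega$ with $a(x_0)>0$, and set
$$
d(y)=|x-x_0|^{1+\ell}+|z-z_0|+|t-t_0|.
$$
We claim that no Lipschitz $\varphi$ satisfies both of the following:

- $\varphi(y_0)=P(y_0)$ and $P\ge\varphi-o(d)$;
- near $y_0$, the three inequalities in (3.3)–(3.4) hold for $\varphi$ with a fixed positive margin.

Suppose one does. For small $\kappa>0$, the function $\varphi+\kappa(r-2d)$ still satisfies (3.3)–(3.4) near $y_0$. For small $r>0$ it is strictly below $P$ on $\{d=r\}$. Taking its maximum with $P$ in $\{d<r\}$ gives a feasible function that exceeds $P$ at $y_0$. This is impossible, which proves the claim.

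*Item 1.* Suppose $\varphi$ touches $P$ from below at $y_0$ and $\varphi_t<aG[\varphi]$ there. Since $P_t\ge0$, we have $\varphi_t(y_0)\ge0$, so $a(x_0)>0$. Choose $a_0\in(0,a(x_0))$ with $\varphi_t<a_0G[\varphi]$ at $y_0$. Near $x_0$ we have $b\ge a\ge a_0$, so $\varphi_t/a$ and $\varphi_t/b$ are at most $(\varphi_t)_+/a_0$. Thus $\varphi$ contradicts the claim.

*Item 2.* The inequality $P_t\le\Phi_{a,b}[P]$ follows from (3.3)–(3.4) on the active set, and from $P_t=0$ elsewhere. By Rademacher's theorem if $\ell=0$, and Lemma A.2 if $\ell=1$, at almost every $y_0$ we have
$$
P(y)=P(y_0)+p(t-t_0)-\rho(z-z_0)+\sigma(x-x_0)+\tfrac{\ell}{2}X(x-x_0)^2+o(d).
$$
Suppose that $0\le p<\Phi_{a,b}[P](y_0)$. Then $a(x_0)>0$, and we may assume that $x_0$ is a Lebesgue point of $1/b$. Choose $a_0\in(0,a(x_0))$ with $p<a_0\min\{1,\rho/r_*\}$, and put $e(x)=\rho-\beta r_*p/b(x)$. Then
$$
e\ge\rho-r_*p/a_0>0\ \text{ near }x_0,\qquad e(x_0)>\eta|\sigma|-\nu X .
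$$
Let $\varphi=P(y_0)+p(t-t_0)-\rho(z-z_0)+\chi(x)$, where $\chi(x_0)=0$ and
$$
\chi'=\frac{\sigma e}{e(x_0)}\quad(\ell=0),\qquad\qquad
\chi'(x_0)=\sigma,\quad\nu\chi''=\nu X+e(x_0)-e\quad(\ell=1).
$$
The Lebesgue point property gives $P=\varphi+o(d)$. The choice of $a_0$ gives (3.3) with a margin. Moreover,
$$
\mathcal L_b\varphi=-\Big(1-\frac{\eta|\sigma|}{e(x_0)}\Big)e\quad(\ell=0),\qquad
\mathcal L_b\varphi=\eta|\chi'|-\nu X-e(x_0)\quad(\ell=1).
$$
Both expressions are bounded above by a negative constant near $x_0$. This contradicts the claim.

*Item 3.* At a point where $V=P_0$, a test function from above has $\varphi_t=0$, and there is nothing to prove. On the active set, mollify $V$ in all variables. The constraints are convex, $c$ is continuous and positive there, and $c$ multiplies only bounded derivatives. So the mollified functions satisfy $V_t\le cG[V]+o(1)$ classically and locally uniformly. Subsolutions are stable under uniform limits, which proves the first assertion. If $b\le c$, then also $a\le c$ everywhere by lower semicontinuity, and (3.5) shows that $P[a,b]$ is feasible for $(c,c)$. ∎

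### 3.3. Dependence on the speeds

Fix a smooth probability density $\omega$ supported in $(1,2)^2$, and set
$$
M_\lambda F(z,t)=\iint F(z+\lambda s,\,t+\lambda s')\,\omega(s,s')\,ds\,ds'.
$$
This operator does not act on $x$, so it commutes with the coefficients. Let $\Omega_\lambda$ be the box with $Z=1-2\lambda$ and $T'=T-2\lambda$.

**Proposition 3.6.** Let $(a_n,b_n)\to(a,b)$, let $g$ be $L$-regular and compatible with $a$, and let $P=P[a,b]$.

1. For every $\kappa>0$ there are $\lambda\in(0,\kappa]$ and, for large $n$, functions $V_n\ge P-(9+T)\kappa$ that are feasible on $\Omega_\lambda$ for $(a_n,b_n)$ and $g$.
2. If $g_n\to g$ uniformly, and $g_n$ is $L$-regular and compatible with $a_n$, then the corresponding functions $P[a_n,b_n]$ converge uniformly to $P$.

*Proof.* Choose $\lambda$ so small that shifts of size at most $2\lambda$ in $z$ and $t$ change $P$ by at most $\kappa$. Let $\bar P=M_\lambda P$. Then $\bar P_t$ and $-\bar P_z$ are continuous and non-negative, and (3.3) holds for $\bar P$ everywhere. By compactness and the lower bound in Gamma-convergence,
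$$
\bar P_t\le a_n+o(1),\qquad r_*\bar P_t+a_n\bar P_z\le o(1). \tag{3.6}
$$
Here and below, $o(1)$ is uniform as $n\to\infty$, with $\kappa$ and $\lambda$ fixed.

Let $S=\{y\in\overline{\Omega}_\lambda:P>P_0+2\kappa\}$. It lies over a compact set $J\subset\{a>0\}$. On $S$, the average defining $\bar P$ involves only active points of $P$. By convexity, $\mathcal L_b\bar P\le0$ on $S$. Over $J$, put
$$
e=-\bar P_z-\beta r_*\bar P_t/b,\qquad e_n=-\bar P_z-\beta r_*\bar P_t/b_n .
$$
Since $\beta\le1$, $b\ge a$ and $b_n\ge a_n$, (3.3) and (3.6) give $e\ge0$ and $e_n\ge-o(1)$.

Take a smooth cutoff $\zeta$, supported in $S$ and equal to $1$ where $P\ge P_0+3\kappa$. Define
$$
f_n=\zeta\,\bar P_x\,\frac{e_n-e}{e+\kappa}\quad(\ell=0),\qquad\qquad f_n=\zeta\,\frac{e-e_n}{\nu}\quad(\ell=1).
$$
Let $\chi_n$ be the solution of $\partial_x^{1+\ell}\chi_n=f_n-\int_{\mathbb T}f_n\,dx$ that is periodic with mean zero in $x$.

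In both cases $f_n=(1/b_n-1/b)F$, where $F$ is independent of $n$, vanishes for $x\notin J$, and is bounded together with all its $(z,t)$-derivatives. Hence $\int_0^xf_n$ and its first $(z,t)$-derivatives tend to zero pointwise. They are equi-Lipschitz, so the convergence is uniform. Therefore $\int_{\mathbb T}f_n$, $\chi_n$, $\partial_z\chi_n$ and $\partial_t\chi_n$ are $o(1)$, and so is $\partial_x\chi_n$ if $\ell=1$.

Let $W_n=\bar P+\chi_n$, and work where $P>P_0+3\kappa$. If $\ell=0$, then $\eta|\bar P_x|\le e$, so for large $n$
$$
\eta|\partial_xW_n|\le\eta|\bar P_x|\,\frac{e_n+\kappa}{e+\kappa}+o(1)\le e_n+\kappa+o(1).
$$
If $\ell=1$, then $\mathcal L_{b_n}W_n=\mathcal L_b\bar P+o(1)$. In either case, $\mathcal L_{b_n}W_n\le\kappa+o(1)$.

Now set
$$
V_n=W_n-\kappa(5+2z+t).
$$
For large $n$ we have $P-(9+T)\kappa\le V_n\le P-3\kappa$. So $V_n\le g$ on $\Gamma$, and $P>P_0+3\kappa$ on the active set of $V_n$. The term $-\kappa t$ absorbs the errors in (3.6), and the term $-2\kappa z$ gives $\mathcal L_{b_n}V_n\le0$. This proves item 1.

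For item 2, the functions $P[a_n,b_n]$ are equi-Lipschitz. By Lemma 3.3, every uniform limit point is feasible and so lies below $P$. Conversely, $V_n-\|g_n-g\|$ is feasible for $g_n$, so it lies below $P[a_n,b_n]$ on $\Omega_\lambda$. Let $n\to\infty$ and then $\kappa\to0$. ∎

The speeds can in turn be recovered from the solutions. By *test data* we mean regular data with zero inflow and $P_0=\int_z^1\rho_0$, where $\rho_0\ge0$ is Lipschitz. They are compatible with every speed.

**Lemma 3.7.** If $P[a,b]=P[a',b']$ for all test data, then $a=a'$ everywhere and $b=b'$ almost everywhere on $\{a>0\}$.

*Proof.* Take $P_0=2r_*(1-z)$. If $\psi$ is smooth and $0\le\psi\le a$, then $P_0+z\psi(x)\min\{t,t_0\}$ is feasible for small $t_0$. Hence $\psi(x)t\le P(x,1,t)\le a(x)t$ for $t\le t_0$. Since $a$ is the supremum of such $\psi$,
$$
a(x)=\lim_{t\downarrow0}P(x,1,t)/t .
$$
Thus $a=a'$.

To recover $b$, we use data that are nearly stalled by neighbor throttling. Fix $x_0$ with $a(x_0)>0$, and choose $w\in(0,1/2)$ so that $a\ge a_0>0$ for $|x-x_0|\le w$. Let
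$$
f(x)=\big(w^{1+\ell}-|x-x_0|^{1+\ell}\big)_+,\qquad
\mu_0=\begin{cases}\eta/w,&\ell=0,\\ 2\nu/w^2,&\ell=1.\end{cases}
$$
For $0<|x-x_0|<w$, the ratio $(\eta|f'|-\nu f'')/f$ is at least $\mu_0$, and it tends to $\mu_0$ as $x\to x_0$.

Let $\mu=\mu_0+\gamma$ with $0<\gamma<1$, and take $P_0=f(x)e^{-\mu z}\zeta(z)$. Here $\zeta$ is smooth and non-increasing, equals $1$ on $[0,1/2]$, and vanishes at $1$. The constant $K$ can be chosen independently of $\gamma$. Put $\tau=A\gamma/(\beta r_*\mu)$, and fix $\gamma$ so small that $\tau\max\{K,r_*\}<a_0$.

The function $W=f(x)e^{-\mu(z-\tau t)}$ is a supersolution with speed $A$. There are three cases to check.

- Where $f=0$, a test function has $\varphi_t=\varphi_z=0$, so $G[\varphi]=0$.
- At $x_0$, if $\ell=0$, no test function touches from below.
- Elsewhere $W$ is smooth, and $AG[W]\le A\gamma W/(\beta r_*)=W_t$.

By Proposition 3.5(3) and Lemma A.1, $P\le W$ for $z\le1/2$. In particular $P(x,z+\tau s,s)\le P_0(x,z)$ when $z+\tau s\le1/2$. So for small $s>0$ the function $P(x,z+\tau s,t+s)$ is feasible on the box with $Z=1/2-\tau s$ and $T'=T-s$. It therefore lies below $P$, which gives $P_t\le\tau\rho$ for $z<1/2$.

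Consequently, at almost every point with $|x-x_0|<w$, $z<1/2$ and $P_t>0$, we have $P_t<a\min\{1,\rho/r_*\}$. Proposition 3.5(2) then gives
$$
\beta r_*P_t=b(x)\,(\rho-\eta|P_x|+\nu P_{xx}),
$$
and this determines $b(x)$.

It remains to see that such points exist. For $x\ne x_0$ close to $x_0$ and $z<1/2$, we have $G[P_0]>0$. By Proposition 3.5(1), $P_0$ cannot touch $P$ from below at such a point of $\Omega$. So $P>P_0$ there, and for each such $x$ we have $P_t>0$ on a set of $(z,t)$ of positive measure. Thus $b=b'$ almost everywhere near $x_0$. ∎

### 3.4. The Hamilton–Jacobi equation

**Theorem 3.8.** Let $\ell\in\{0,1\}$ and let $\alpha:\mathbb T\to[0,A]$ be any function. For all data compatible with $\alpha$, problem (3.1) has a smallest viscosity solution $P^-$ and a largest viscosity solution $P^+$. Both are continuous, and each is a non-expansive function of the data in the maximum norm. For regular data they satisfy the bounds on $P_z$, $P_x$ and $P_{xx}$ in (3.5), and
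$$
P^-=P[\alpha_*,\alpha_*],\qquad P^+=P[(\alpha^*)_*,\alpha^*]. \tag{3.7}
$$
The viscosity solution is unique for all compatible data if and only if
$$
(\alpha^*)_*=\alpha_*\ \text{ on }\mathbb T\qquad\text{and}\qquad\alpha\text{ is continuous at almost every point of }\{\alpha_*>0\}. \tag{3.8}
$$
If (3.8) fails, uniqueness already fails for some Lipschitz initial density and zero inflow.

*Proof.* Since $B$ is continuous, data compatible with $\alpha$ are compatible with $\alpha_*$. Choose continuous functions $c_n\uparrow\alpha_*$ and $c^n\downarrow\alpha^*$ with values in $[0,A]$. An increasing sequence of continuous functions Gamma-converges to its supremum. A decreasing sequence Gamma-converges to the lower envelope of its infimum [5, Chapter 1]. Together with dominated convergence, this gives
$$
(c_n,c_n)\to(\alpha_*,\alpha_*),\qquad(c^n,c^n)\to((\alpha^*)_*,\alpha^*).
$$

*Step 1: existence for regular data.* Let $(a,b)$ be any speed pair with $a\ge\alpha_*$ and $b\le\alpha^*$. By Proposition 3.5, $P[a,b]$ is a supersolution with speed $\alpha_*$. It is also a subsolution with each speed $c^n$, and hence with speed $\alpha^*$. So it is a viscosity solution. This applies to both functions in (3.7), which we denote by $P^\pm$.

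*Step 2: extremality.* Let $V$ be a bounded subsolution with speed $\alpha^*$ and $V\le g$ on $\Gamma$. It is a subsolution with speed $c^n$, so $V\le P[c^n,c^n]$ by Lemma A.1. Proposition 3.6(2) gives $V\le P^+$.

Let $W$ be a bounded supersolution with speed $\alpha_*$ and $W\ge g$ on $\Gamma$. Take $V_n$ from Proposition 3.6(1) for the pairs $(c_n,c_n)$. Then $\max\{V_n,P_0\}$ is a subsolution with speed $c_n$, and $W$ is a supersolution with that speed. Lemma A.1 gives $W\ge P^--(9+T)\kappa$ on $\Omega_\lambda$. Letting $\kappa\to0$ gives $W\ge P^-$.

*Step 3: continuous data.* Compatible data $g$ are uniform limits of regular compatible data $g_m$. To see this, mollify $P_0$ after extending it constantly in $z$. On a fine time grid, approximate each increment $B(\cdot,t_{j+1})-B(\cdot,t_j)$ from below by a smooth non-negative function of $x$. Add these increments to the new $P_0(\cdot,0)$ and interpolate linearly in $t$.

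By Proposition 3.4, the corresponding solutions $P_m^\pm$ converge uniformly, and their limits $P^\pm$ depend non-expansively on $g$. The limits are viscosity solutions, because $\alpha^*G$ is upper and $\alpha_*G$ is lower semicontinuous. If $W$ is any viscosity solution with data $g$, apply Step 2 to $W^*-\|g-g_m\|$ and $W_*+\|g-g_m\|$. In the limit, $P^-\le W\le P^+$.

*Step 4: the criterion.* Condition (3.8) says precisely that the two speed pairs in (3.7) coincide. If it holds, then $P^-=P^+$. If it fails, Lemma 3.7 provides test data with $P^-\ne P^+$. ∎

**Remark 3.9.** If $\alpha$ has one-sided limits everywhere, (3.8) reduces to $\alpha(x)\ge\min\{\alpha(x-),\alpha(x+)\}$ for all $x$. So it holds for every continuous speed, for $\alpha^\varepsilon$, and for every right-continuous speed of bounded variation, even one with zeros and a dense set of jumps.

The two parts of (3.8) are independent. Only the first fails for $1-\frac12\mathbf 1_{\{x_0\}}$. Only the second fails for $1+\mathbf 1_E$, where $E$ is closed, nowhere dense and of positive measure.

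### 3.5. The conservation law

We turn to the equation $\partial_t\rho+\partial_z\Phi^{(\ell)}=0$, with regular data. The *potential* of a non-negative $\rho\in L^\infty(\Omega)$ is
$$
P(x,z,t)=B(x,t)-\int_0^z\rho(x,\xi,t)\,d\xi .
$$
We call $\rho$ a *weak solution* if $P$ has a Lipschitz representative, semiconvex in $x$ when $\ell=1$, and
$$
\int_\Omega\big(\rho\,\psi_t+\alpha G[P]\,\psi_z\big)+\int_{t=0}\rho_0\,\psi+\int_{z=0}\phi_{\rm bc}\,\psi=0 \tag{3.9}
$$
for all $\psi\in C_c^\infty(\mathbb T\times[0,1)\times[0,T))$. For $\ell=0$, the pair $(\rho,P_x)$ then satisfies the integral identities of [15, Definition 1], with boundary flux $\phi_{\rm bc}$.

A weak solution is *admissible* if
$$
\rho-\eta|P_x|+\nu P_{xx}\ge0\qquad\text{almost everywhere on }\{P>P_0\}.
$$
This is the continuum form of Proposition 2.3(1).

**Theorem 3.10.** Let $\ell\in\{0,1\}$. Suppose $\alpha:\mathbb T\to[0,A]$ agrees almost everywhere with a lower semicontinuous function, as every Riemann integrable speed does. Let the data be $L$-regular and compatible with $\alpha$. Then there is exactly one admissible weak solution $\rho$ whose potential dominates the potential of every admissible weak solution. It satisfies
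$$
0\le\rho\le r_*+2L .
$$
Its potential is a viscosity solution of (3.1) and is a non-expansive function of the data in the maximum norm.

*Proof.* We first rewrite (3.9). Integrating by parts and using $P=B$ at $z=0$, it becomes
$$
\int_\Omega(\alpha G[P]-P_t)\,\psi_z+\int_{t=0}(\rho_0+P_z)\,\psi=0 .
$$
Every function in $C_c^\infty(\Omega)$ is $\psi_z$ for an allowed $\psi$ vanishing at $t=0$. So (3.9) holds if and only if $P_t=\alpha G[P]$ almost everywhere and $P=P_0$ at $t=0$.

Let
$$
a(x)=\lim_{r\downarrow0}\ \operatorname*{ess\,inf}_{|x'-x|<r}\alpha(x').
$$
This is the largest lower semicontinuous function lying below $\alpha$ almost everywhere. Hence $a\ge\alpha_*$ and, by hypothesis, $a=\alpha$ almost everywhere. Put $P=P[a,a]$ and $\rho=-P_z$. By Proposition 3.5(2), $\rho$ is a weak solution. It is admissible by (3.4) and $P_t\ge0$. Proposition 3.4 gives the bound and the dependence on the data. Step 1 in the proof of Theorem 3.8 shows that $P$ is a viscosity solution.

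Now let $V$ be the potential of any admissible weak solution. From $V_t=\alpha G[V]$ and $V_z\le0$, condition (3.3) holds throughout the $(z,t)$ rectangle for almost every $x$. Any $x$ is a limit of such points $x_n$ with $a(x_n)\to a(x)$, so (3.3) holds for every $x$. On the active set, admissibility removes the positive part from the neighbor term, giving
$$
\beta r_*V_t/a\le-V_z-\eta|V_x|+\nu V_{xx}.
$$
Thus $V$ is feasible and $V\le P$. ∎

**Remark 3.11.** A selection rule is needed. Take $\alpha=r_*=\phi_{\rm bc}=1$ and $\rho_0=2\cdot\mathbf 1_{\{z<1/2\}}$. By the Rankine–Hugoniot condition, both $2\cdot\mathbf 1_{\{z<(1+t)/2\}}$ and $\rho_0+\mathbf 1_{\{1/2<z<1/2+t\}}$ are admissible weak solutions.

**Remark 3.12.** The hypotheses of [4, Theorem 3.1] do not by themselves give the viscosity solution an integrable density. Take $\ell=0$, $\alpha=\beta=\eta=r_*=1$, $P_0=0$ and $B=tf(x)$, with $f$ continuous and $0\le f\le1$. Then
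$$
P=(t-z)_+\min_{|x'-x|\le z}f(x').
$$
Indeed, for Lipschitz $f$ the right side is feasible. It is also an upper bound, since (3.4) makes $P$ non-increasing in the directions $(v,1,1)$ with $|v|\le1$. The general case follows by uniform approximation.

If $f$ is a Cantor function on some interval, then $P=(t-z)f(x-z)$ on an open set, and $-P_z$ has a singular part. So some regularity of the inflow in $x$ is necessary.

### 3.6. Higher dimensional models

For a periodic lattice of dimension $N$, the first-order model of [4] has $x\in\mathbb T^N$, with $\eta|P_x|$ replaced by $\max_j\eta_j|\partial_{x_j}P|$. Make the same replacement in all definitions.

**Corollary 3.13.** For $\ell=0$, Theorem 3.10 holds on $\mathbb T^N$ for every $N$.

*Proof.* Among the results used in the proof of Theorem 3.10, only the function $\chi$ in Proposition 3.5(2) relies on $N=1$. It is not needed when $b=a$. At a point of differentiability, the argument for Proposition 3.5(1) applies to the affine tangent function and gives $P_t\ge aG[P]$. ∎

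## 4. Agreement between the models

In this section $\ell=0$ and the processors form a ring.

### 4.1. A uniform error estimate

**Theorem 4.1.** Let $\alpha_i\in[0,A]$ be arbitrary, and let the data be $L$-regular and compatible with $\alpha^\varepsilon$. Let $P$ be the unique viscosity solution of (3.1) with speed $\alpha^\varepsilon$. Then
$$
\max_{i,k}\ \max_{0\le t\le T}\,|u_{i,k}(t)-P(x_i,k\delta,t)|\le C\sqrt\delta ,
$$
where $C$ depends only on $A$, $L$, $r_*$ and $T$. The order $\sqrt\delta$ cannot be improved, even for constant speed.

*Proof.* By Theorem 3.8, $P=P[\alpha^\varepsilon,\alpha^\varepsilon]$. Set $\lambda=\sqrt\delta$. The error never exceeds $AT$, so we may assume $4\lambda<\min\{1,T\}$. Both solutions are uniformly Lipschitz in stage and time, so it is enough to work on $\Omega_\lambda$. All constants below depend only on $A,L,r_*,T$.

*Upper bound for $u$.* Let $\tilde u_i$ and $\tilde\theta_i$ interpolate $u_{i,k}$ and $\theta_{i,k}[u]$ linearly in $z=k\delta$. Put
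$$
U_i=M_\lambda\tilde u_i,\qquad\Theta_i=M_\lambda\tilde\theta_i\in[0,1],\qquad\varrho_i=-\partial_zU_i .
$$
Since $\lambda\ge\delta$, the function $\Theta_i$ is defined for $z\ge0$, and $U_i$ is defined for $z\ge-\delta$. We have $\partial_tU_i=\alpha_i\Theta_i$. For $j\sim i$, Proposition 2.3 gives
$$
|U_i-\tilde u_i|\le C\lambda,\qquad|\partial_z^2U_i|\le C/\lambda,\qquad|U_i-U_j|\le K\delta,\qquad|\nabla_{z,t}(U_i-U_j)|\le C\lambda. \tag{4.1}
$$
In particular, $U_j(z-\delta,t)\le U_j(z,t)+\delta(\varrho_i+C\lambda)$.

Suppose $U_i(z,t)>P_0(x_i,z)+C_1\lambda$, with $C_1$ large. Then every value $u_{i,k}$ entering the average exceeds its initial value. By (2.1) and Proposition 2.3(1), these values satisfy
$$
r_*\delta\,\theta_{i,k}\le u_{i,k-1}-u_{i,k},\qquad\beta r_*\delta\,\theta_{i,k}\le u_{j,k-1}-u_{i,k}\quad(j\sim i).
$$
Averaging gives
$$
r_*\Theta_i\le\varrho_i+C\lambda,\qquad U_i-U_j\le\delta(\varrho_i-\beta r_*\Theta_i+C\lambda)\quad(j\sim i). \tag{4.2}
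$$

Let $W$ equal $\min\{U_i,U_{i+1}\}$ at $x=i\varepsilon$ and be affine in $x$ on each cell. By (4.1), for every $x\in\overline{I_i}$,
$$
U_i-K\delta\le W\le U_i,\qquad|\nabla_{z,t}(W-U_i)|\le C\lambda .
$$
Where (4.2) holds, both end values of $W$ on $I_i$ lie between $U_i-\delta(\varrho_i-\beta r_*\Theta_i+C\lambda)$ and $U_i$. Therefore $\eta|W_x|\le\varrho_i-\beta r_*\Theta_i+C\lambda$ there.

Set $V=W-C_2\lambda(1+z+t)$, with $C_2$ large. Then $V\le g$ on $\Gamma$, and (4.2) applies at every active point of $V$ over $\overline{I_i}$. At such points,
$$
V_t\le\alpha_i\Theta_i,\qquad-V_z\ge r_*\Theta_i,\qquad-V_z\ge\beta r_*\Theta_i+\eta|V_x|,
$$
where the last inequality is asserted inside the cell. These imply (3.3) and (3.4). At an interface, (3.3) holds with both adjacent speeds, and hence with the smaller one. So $V$ is feasible on $\Omega_\lambda$. Thus $V\le P$, and $u_{i,k}\le P+C\lambda$ at the grid points.

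*Lower bound for $u$.* Let $\bar P=M_\lambda P$. This time let $U_i$ be the larger of the values of $\bar P$ at the two ends of $I_i$. Let $p_i$ and $\varrho_i$ be the averages of $\bar P_t$ and $-\bar P_z$ over $I_i$.

Across one cell, $P$ varies by at most $K\delta$, so $\nabla_{z,t}\bar P$ varies by at most $C\lambda$. Also $|\bar P_{zz}|\le C/\lambda$. Hence $|U_i-P(x_i,\cdot,\cdot)|\le C\lambda$ and, for $j\sim i$,
$$
\partial_tU_i\le p_i+C\lambda,\qquad U_j(z-\delta,t)\ge U_j(z,t)+\delta(\varrho_i-C\lambda). \tag{4.3}
$$

Suppose $U_i(z,t)>P_0(x_i,z)+C_1\lambda$, with $C_1$ large. Then $P$ is active on $\overline{I_i}\times[z,z+2\lambda]\times[t,t+2\lambda]$, and in particular $\alpha_i>0$. Put $\Theta_i=p_i/\alpha_i$. Averaging (3.3)–(3.4) over this set gives
$$
0\le\Theta_i\le1,\qquad r_*\Theta_i\le\varrho_i,\qquad U_i-U_j\le\int_{I_i}|\bar P_x|\,dx\le\delta(\varrho_i-\beta r_*\Theta_i). \tag{4.4}
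$$
For the last chain we used that $I_j$ shares an endpoint with $I_i$.

Set $v_{i,k}(t)=U_i(k\delta,t)-C_2\lambda(1+k\delta+t)$, with $C_2$ large. Then $v\le u$ for $k=0$ and for $t=0$. Whenever $k\ge1$ and $v_{i,k}(t)>u_{i,k}(0)$, (4.3) and (4.4) give
$$
\dot v_{i,k}\le\alpha_i\Theta_i,\qquad v_{i,k-1}-v_{i,k}\ge r_*\delta\,\Theta_i,\qquad v_{j,k-1}-v_{i,k}\ge\beta r_*\delta\,\Theta_i .
$$
So $\dot v_{i,k}\le\alpha_i\theta_{i,k}[v]$. Lemma 2.2 gives $v\le u$, and hence $P\le u_{i,k}+C\lambda$ at the grid points.

*Optimality.* Take $\alpha_i=r_*=1$, $P_0=(\frac12-z)_+$ and $B=\frac12+t$. The function $(\frac12-z+t)_+$ is feasible. It equals $P$, because (3.3) makes $P$ non-increasing in the direction $(0,1,1)$. If $N_t$ is Poisson with mean $t/\delta$, then
$$
u_{i,k}(t)=\mathbb E\big(\tfrac12-k\delta+\delta N_t\big)_+ .
$$
Indeed, the right side has the correct data and satisfies $\dot u_{i,k}=r_{i,k}\in[0,1]$. Fix $0<t<\min\{T,1/2\}$. By the central limit theorem, the error at the node nearest $z=\frac12+t$ is asymptotic to $\sqrt{t\delta/(2\pi)}$. ∎

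### 4.2. All continuum limits

**Theorem 4.2.** Consider a sequence of machines with $\delta_n\to0$, a fixed ratio $\eta$, and arbitrary speeds in $[0,A]$. Write $a_n=\alpha^{\varepsilon_n}$.

1. Suppose $(a_n,a_n)\to(a,b)$. For regular data compatible with every $a_n$, the discrete solutions converge uniformly to $P=P[a,b]$, which satisfies $P_t=\Phi_{a,b}[P]$ almost everywhere. The piecewise constant densities converge weak-$*$ in $L^\infty$ to $-P_z$.
2. Some subsequence of $(a_n,a_n)$ converges to a speed pair. Every speed pair is the limit for some choice of processor speeds.
3. The discrete solutions converge for all test data if and only if $(a_n,a_n)$ converges.

*Proof.* *Item 1.* The data are compatible with $a$, as one sees along a sequence $x_n\to x$ with $a_n(x_n)\to a(x)$. Now combine Theorem 4.1 with Propositions 3.6(2) and 3.5(2). The densities are bounded and equal $-\partial_z\tilde u_i$, so they converge weak-$*$.

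*Item 2.* Every sequence of functions on $\mathbb T$ has a Gamma-convergent subsequence, and the limit $a$ is lower semicontinuous [5, Chapter 1]. By a diagonal argument, we may also assume that $1/a_n$ has a weak-$*$ limit $m\ge1/A$ on compact subsets of $\{a>0\}$. If $0<c<a(x)$, then $a_n>c$ on a fixed neighborhood of $x$ for large $n$. Hence $m\le1/a$ at Lebesgue points of $m$, and $(a,1/m)$ is a speed pair.

Conversely, let $(a,b)$ be given. If $a>0$ on $\overline{I_i}$, let $\alpha_i$ be the harmonic mean of $b$ over $I_i$. Otherwise let $\alpha_i=0$. Divide the ring into blocks of about $\varepsilon_n^{-1/2}$ cells. In each block, lower one speed to the minimum of $a$ over the closed block.

The smallest speed in each block now equals that minimum, so $a_n$ Gamma-converges to $a$. On compact subsets of $\{a>0\}$, the function $1/a_n$ is bounded for large $n$, and it equals the cell average of $1/b$ outside a set of vanishing measure. So $(a_n,a_n)\to(a,b)$.

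*Item 3.* One direction is item 1. If the solutions converge for all test data, then item 1 and Lemma 3.7 show that all convergent subsequences of $(a_n,a_n)$ have the same limit. By item 2, the whole sequence converges. ∎

**Example 4.3 (Random speeds).** Let each machine use the first $i^{\max}$ terms of one independent, identically distributed sequence in $[0,A]$ with essential infimum $a_0>0$. Apply the strong law of large numbers, on intervals with rational endpoints, to $1/\alpha_i$ and to $\mathbf 1_{\{\alpha_i<a_0+1/m\}}$ for $m\in\mathbb N$. This shows that almost surely the limit pair is
$$
a=a_0,\qquad b=1/\mathbb E[1/\alpha_1].
$$
Thus the slowest processors set the peak throughput and the self-throttled flux, while the harmonic mean sets the neighbor-throttled flux. Unless the distribution is a point mass, $a<b$. By Lemma 3.7, no one-speed pair $(c,c)$ then reproduces the limit for all data.

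## 5. Conclusion

On a ring, with inflow not exceeding the speed, the Lipschitz hypothesis on the speed in [4, Theorem 3.1] can be replaced by condition (3.8), which is necessary and sufficient for uniqueness. Under the hypotheses of Theorem 3.10, the conservation law has a bounded weak solution characterized by maximal throughput. For regular data the first-order model approximates the discrete one at the optimal rate, however the speeds vary. Its closure under limits is the two-speed model (3.2).

Some questions remain. We have proved only weak-$*$ convergence of the densities. The uniqueness criterion, the error estimate and the classification of limits use the one-dimensional layout, and we do not know their analogues on higher dimensional lattices. Speeds that depend on time or stage are not covered, because our arguments rely on translation invariance in those variables.

## Appendix A. Hamilton–Jacobi theory

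The first lemma is the standard comparison argument, adapted to an outflow side with no boundary condition.

**Lemma A.1.** Let $c\ge0$ be continuous on $\mathbb T$. On a box $\Omega'$, let $V$ be a bounded subsolution and $W$ a bounded supersolution with speed $c$, both semicontinuous up to $\Gamma$. If $V\le W$ on $\Gamma$, then $V\le W$ in $\Omega'$.

*Proof.* Since $G$ is non-decreasing in $\rho$, the function
$$
V^\kappa=V-\frac{\kappa}{Z-z}-\frac{\kappa}{T'-t}
$$
satisfies $V^\kappa_t\le cG[V^\kappa]-\kappa/T^2$ in the viscosity sense. Suppose $\sup(V^\kappa-W)>0$. For large $j$, the function $V^\kappa(y)-W(y')-\frac j2|y-y'|^2$ has a maximum at interior points $y,y'$, and $|y-y'|\to0$ as $j\to\infty$.

The theorem on sums [8, Theorem 3.2] gives a limiting superjet of $V^\kappa$ at $y$ and a limiting subjet of $W$ at $y'$. They have the same gradient, and their matrices satisfy $\mathsf X\le\mathsf Y$. As $G$ is non-decreasing in its last argument and $0\le G\le1$,
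$$
\kappa/T^2\le c(x)G(\rho,\sigma,\mathsf X_{11})-c(x')G(\rho,\sigma,\mathsf Y_{11})\le|c(x)-c(x')|\to0 .
$$
This is a contradiction. Now let $\kappa\to0$. ∎

The second lemma is a partial form of Alexandrov's theorem.

**Lemma A.2.** Let $P(x,\xi)$, with $\xi=(z,t)$, be Lipschitz on $\Omega$ and uniformly semiconvex in $x$. At almost every point,
$$
P(x+s,\xi+v)=P+P_xs+\tfrac12P_{xx}s^2+\nabla_\xi P\cdot v+o(s^2+|v|).
$$

*Proof.* By the theorems of Rademacher, Egorov and Lusin, there is a compact $E\subset\Omega$, with complement of arbitrarily small measure, on which $\nabla_\xi P$ is continuous and the first-order expansion in $\xi$ holds uniformly. By Fubini's theorem, almost every $(x_0,\xi_0)\in E$ has two further properties. The point $x_0$ is a density point of $\{x:(x,\xi_0)\in E\}$, and $P(\cdot,\xi_0)$ has a second-order expansion at $x_0$.

At such a point, put
$$
F_r(s,v)=r^{-2}\big[P(x_0+rs,\xi_0+r^2v)-P(x_0,\xi_0)-rsP_x(x_0,\xi_0)\big].
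$$
For fixed $v$, these properties show that $F_r(s,v)\to\frac12P_{xx}s^2+\nabla_\xi P\cdot v$ locally in measure in $s$ as $r\to0$. The functions $F_r$ are uniformly semiconvex in $s$, so the convergence is locally uniform in $s$. They are also equi-Lipschitz in $v$, so it is locally uniform in $(s,v)$. This is the stated expansion. ∎
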